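\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{The optimal number of terms of MIONet for elliptic PDEs\\ on arbitrary varying domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Jin and Tang proved that MIONet approximates continuous mappings on compact subsets of metric spaces with a projection property, and verified this property for planar polar regions. We replace this qualitative result by a quantitative one for elliptic Dirichlet problems, with no assumption on the shape, topology or regularity of the domains. For every family of open subsets of a cube and uniformly elliptic coefficients, we show that the number $p$ of MIONet terms needed for $L^2$ accuracy $\epsilon$ has the same growth exponent as the dimension needed merely to represent the solutions. We then find the exact order of $p$ for the Poisson equation. Over all open sets it is $\epsilon^{-d}$ in dimension $d\ge3$ and $\epsilon^{-2}/\log(1/\epsilon)$ in the plane. Over uniformly star-shaped regions it is $\epsilon^{-2d/3}$. For polar regions pulled back to the disc, as in the work of Xiao, Jin and Tang, it is $\epsilon^{-1}$ up to logarithms, which is the cost of a single disc. The bounds are attained with explicit encoders of polynomial size.
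\end{abstract}

\section{Introduction}

Neural operators approximate the mapping from the data of a PDE to its solution, so that one trained model serves many problems. DeepONet \cite{deeponet} writes this mapping as a sum of products of a branch net and a trunk net. MIONet \cite{mionet} gives each input its own branch net:
\begin{equation}\label{eq:mionet}
\cG(v_1,\dots,v_n)\approx\sum_{j=1}^p g_j^1(\phi^1(v_1))\cdots g_j^n(\phi^n(v_n))\,u_j ,
\end{equation}
where $\phi^i$ encodes the $i$-th input by $q_i$ numbers.

A domain is an awkward input, because domains do not form a linear space. A common remedy is to deform them to a reference domain, as in Geo-FNO \cite{geofno}. Xiao, Jin and Tang \cite[Theorems 1 and 2]{xjt} proved that \eqref{eq:mionet} is universal on compact subsets of metric spaces that satisfy a projection assumption, and that planar polar regions form such a space. Their theorem gives no bound on $p$ or $q_i$. Their later work \cite{xjt2} covers more general deformations and extension by zero, again without rates. Further approximation results concern locally convex input spaces \cite{ismailov}, general sets of geometric states \cite{zhujin} and interface problems \cite{xlhw}. Rates for general classes of operators with several inputs are studied in \cite{ws}.

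Two quantitative works are closest to ours. Harbrecht and Schwab \cite{hs} bound the size of networks for shape-to-solution mappings. They use holomorphy, and require the domains to be images of one reference domain under an affine-parametric family of diffeomorphisms. Feischl and Peterseim \cite{fp} work on a fixed domain with rough random coefficients, and compress the expected solution operator to $\epsilon^{-d}$ Haar coefficients, up to logarithms. We know of no earlier matching upper and lower bounds for \eqref{eq:mionet} on varying domains.

In this work we ask how large $p$ has to be. The trunk functions $u_j$ must span a space close to all solutions, so $p$ is at least the least dimension $N$ of such a space. MIONet must also separate the domain from the source term, and the direct way of doing so takes $N^2$ terms. We prove that the exponent of $N$ is in fact always attained. Our contributions are the following.
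\begin{itemize}
\item For \emph{every} family of domains and coefficients, $N=O(\epsilon^{-\gamma})$ implies $p=O(\epsilon^{-\gamma})$ up to logarithms, uniformly over the unit ball of source terms in $L^2$ (Theorem \ref{thm:main}). Neither a compactness hypothesis nor a reference domain is needed.
\item We determine $p$ up to constant factors for all open sets, with or without rough coefficients, and for star-shaped regions (Theorem \ref{thm:exact}).
\item We remove the projection assumption, and give one local encoder that serves all open sets without increasing $p$ (Theorems \ref{thm:encode} and \ref{thm:local}).
\item For the Poisson operator on polar regions considered in \cite{xjt}, we show that $O(\epsilon^{-1})$ radii and $O(\epsilon^{-1}\log^{11}(1/\epsilon))$ terms suffice, and that $c\epsilon^{-1}$ terms are necessary (Theorem \ref{thm:polar}).
\end{itemize}

Section \ref{sec:setup} formulates the problem. Section \ref{sec:theory} contains the general theory and the resulting method. Section \ref{sec:examples} treats the concrete families, and Section \ref{sec:conclusions} lists what remains open. Boundary data are discussed in Appendix \ref{app:g}.

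\section{Problem setup}\label{sec:setup}

Fix $d\ge2$, $D=(0,1)^d$ and $\Lambda>1$. A \emph{task} is a pair $v=(\Omega,k)$, where $\Omega\subset D$ is any nonempty open set and $k$ is a measurable symmetric matrix field on $D$ with $\Lambda^{-1}I\le k\le\Lambda I$. Let $X$ be the set of all tasks. We consider
\begin{equation}
\begin{cases}
-\nabla\cdot(k\nabla u)=f&\text{in }\Omega,\\
u=0&\text{on }\partial\Omega,
\end{cases}
\end{equation}
in the weak sense: $u\in H^1_0(\Omega)$ and $a_v(u,\varphi):=\int k\nabla u\cdot\nabla\varphi=\ip f\varphi$ for all $\varphi\in H_0^1(\Omega)$. Functions are extended by zero. We write $u=R_vf$, or $u=R_\Omega f$ when $k=I$. The operator $R_v$ is self-adjoint on $L^2(D)$, and $\norm{\nabla R_vf}\le C\norm f$.

Here $\norm\cdot$ is the $L^2$ norm of a function or the operator norm of an operator, and $\norm\cdot_{\HS}$ is the Hilbert--Schmidt norm. The constants $c,C>0$ depend only on $d$, $\Lambda$ and the fixed parameters of the statement at hand. We write $\asymp$ for equality up to such constants.

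As in \cite{xjt}, the branch for $f$ is linear. The other branch receives the task, so the model is $\sum_{j\le p}g_j(v)\ip f{y_j}u_j$. Encoders for $v$ and $f$ will be inserted in Section \ref{sec:method}.

\begin{definition}\label{def:p}
Let $K\subset X$ be nonempty. We denote by $p_K(\epsilon)$ the least number of rank-one operators on $L^2(D)$ whose span is within distance $\epsilon$ of $R_v$ for every $v\in K$. We denote by $N_K(\epsilon)$ the least dimension of a space $V\subset L^2(D)$ with $\dist(R_vf,V)\le\epsilon\norm f$ for all $v\in K$ and $f\in L^2(D)$.
\end{definition}

Thus $N_K$ is the inverse function of the Kolmogorov widths of the solution set. Any model \eqref{eq:mionet} with error at most $\epsilon$ for all $v\in K$ and $\norm f\le1$ has $p\ge N_K(\epsilon)$, whatever its branches and encoders. If $P$ is the orthogonal projection onto $V$, then $\norm{R_v-PR_vP}\le2\epsilon$. Hence
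\begin{equation}\label{eq:trivial}
N_K(\epsilon)\le p_K(\epsilon),\qquad p_K(2\epsilon)\le N_K(\epsilon)^2 .
\end{equation}

For arbitrary open sets the $L^2$ error cannot be replaced by the uniform error. Indeed, remove from $D$ a closed ball shrinking to a point $x_0$, and take $f=1$. The solutions vanish near $x_0$ but converge in $L^2$ to $R_D1$, which is continuous and positive at $x_0$. They form a bounded set that is not precompact in $L^\infty$, so finite-dimensional spaces cannot approximate it to arbitrary accuracy.

We use two standard facts about the self-adjoint operator $\cL_v$ of the form $a_v$ on $L^2(\Omega)$. Both hold for all open sets. Put $\Gamma(r)=r^{2-d}$ for $d\ge3$, and $\Gamma(r)=\log(4/r)$ for $d=2$.
\begin{itemize}
\item[(F1)] The operator $R_v$ has a kernel with $0\le G_v(x,y)\le C\Gamma(|x-y|)$. This follows by integrating the kernel of $e^{-t\cL_v}$ in $t$. That kernel lies between $0$ and $Ct^{-d/2}e^{-c|x-y|^2/t}$ \cite[Section 3.2]{davies}, and is at most $Ce^{-ct}$ for $t\ge1$ because $\cL_v\ge c$.
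\item[(F2)] For $\varphi\in L^2(\Omega)$, the function $\cos(s\sqrt{\cL_v})\varphi$ vanishes at Euclidean distance greater than $\sqrt\Lambda|s|$ from the support of $\varphi$. This is the finite speed of propagation, an equivalent form of the Davies--Gaffney estimate \cite[Section 3]{cs}.
\end{itemize}

\section{Theory and method}\label{sec:theory}

\subsection{MIONet without the projection assumption}

The projection assumption of \cite{xjt} asks for continuous encoders $\phi_q$ and continuous reconstructions $\psi_q$ such that $\psi_q\circ\phi_q$ tends to the identity uniformly on compact sets. We begin with an elementary observation: reconstructions are unnecessary, and encoding does not change $p$.

\begin{definition}
Let $K_1,\dots,K_n$ be sets, $Y$ a Banach space and $\cG:K_1\times\dots\times K_n\to Y$. Bounded mappings $\phi^i:K_i\to\R^{q_i}$ \textbf{resolve} $\cG$ to accuracy $\eta$ if there is $\delta>0$ such that $\norm{\cG(v)-\cG(v')}_Y\le\eta$ whenever $|\phi^i(v_i)-\phi^i(v_i')|<\delta$ for all $i$.
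\end{definition}

\begin{theorem}[encoding]\label{thm:encode}
Assume that the $\phi^i$ resolve $\cG$ to accuracy $\eta$. Assume also that $\cG$ is uniformly within $\epsilon$ of $\sum_{j=1}^pf_j^1(v_1)\cdots f_j^n(v_n)u_j$, where $u_j\in Y$ and the $f_j^i:K_i\to\R$ are arbitrary. Then there are $g_j^i\in C(\R^{q_i})$ with
\[
\sup_{v_i\in K_i}\Big\|\cG(v_1,\dots,v_n)-\sum_{j=1}^pg_j^1(\phi^1(v_1))\cdots g_j^n(\phi^n(v_n))u_j\Big\|_Y\le\epsilon+\eta .
\]
\end{theorem}

\begin{proof}
Choose finitely many $v_{i,s}\in K_i$ such that the open $\delta$-balls about $\phi^i(v_{i,s})$ cover the compact set $\overline{\phi^i(K_i)}$. Let $\zeta_{i,s}\ge0$ be continuous functions supported in these balls whose sum over $s$ is $1$ on that set. Put $g_j^i=\sum_sf_j^i(v_{i,s})\zeta_{i,s}$. By multilinearity, the new sum at $v$ is a convex combination of values of the old sum at points $v'$ with $\norm{\cG(v)-\cG(v')}_Y\le\eta$.
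\end{proof}

Suppose that the $K_i$ are compact metric spaces and $\cG$ is continuous. Partitions of unity provide the $f_j^i$ for every $\epsilon$. If $\phi^i$ lists the distances to a finite $r$-net, then points whose codes differ by less than $r$ are at distance less than $3r$. These encoders therefore resolve $\cG$ to any given accuracy when $r$ is small. The encoders of \cite{xjt} do so too for large $q$, since $\psi_q$ is uniformly continuous on $\phi_q(K_i)$. Thus Theorem \ref{thm:encode} contains \cite[Theorem 1]{xjt} and extends it to all metric spaces. The substantial problem is to bound $p$.

\subsection{Setting for arbitrary domains}

For later use with polar regions, we allow each task in this subsection to carry a measurable weight $m$ with $|m|\le1$. The number $p_K$ then refers to the operators $f\mapsto R_v(mf)$. Except in Section \ref{sec:polar}, the results are applied with $m=1$.

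Let $\mathcal D_l$, $l\ge2$, be the set of dyadic subcubes of $D$ of side $\rho=2^{-l}$. For $A\in\mathcal D_l$, let $A^*$ be the concentric open cube of side $3\rho/2$. Let $\chi_A$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on the concentric cube of side $9\rho/8$ and supported in the one of side $5\rho/4$, with $|\nabla^j\chi_A|\le C\rho^{-j}$ for $j=1,2$.

\begin{definition}
Let $\mathcal H_A(v)$ be the closure in $L^2(A^*)$ of $\{1_{A^*}R_vf:\ f=0\text{ on }A^*\}$. The \textbf{local dimension} $n_A(t)$ of $K$ is the least dimension of a subspace of $L^2(A)$ that is within $t\norm w$ of both $1_Aw$ and $1_Amw$, for all $v\in K$ and $w\in\mathcal H_A(v)$. We put $\Sigma_l(t)=\sum_{A\in\mathcal D_l}n_A(t)$.
\end{definition}

Spaces of locally harmonic functions are used for a single operator in \cite{bh,bl}. Here one approximating space must serve the whole family.

Let $u=R_vf$ with $f=0$ on $A^*$. Testing with $\zeta^2u$, where $\zeta\in C_c^\infty(A^*)$ is a cutoff equal to $1$ on the support of $\chi_A$, gives Caccioppoli's inequality
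\begin{equation}\label{eq:cacc}
\norm{\nabla u}_{L^2(\operatorname{supp}\chi_A)}\le C\rho^{-1}\norm u_{L^2(A^*)} .
\end{equation}
By Poincar\'e's inequality, $1_Au$ is within $t\norm u_{L^2(A^*)}$ of its averages on a grid of $O(t^{-d})$ subcubes of $A$. So for $m=1$ we always have
\begin{equation}\label{eq:H}
n_A(t)\le C_0t^{-d}\qquad\text{for all $A$ and }0<t\le1 .
\end{equation}

The first lemma says that the local dimensions at one level are controlled, in sum, by the global dimension. Multiplication by a cutoff does not preserve the domain of $\cL_v$ when $k$ is rough. We repair this with the wave equation calculus of \cite{cgt}.

\begin{lemma}[localization]\label{lem:loc}
Assume that $R_vf$ and $mR_vf$ are within $\eta\norm f$ of a finite-dimensional space $V$, for all $v\in K$ and all $f$. Then $\Sigma_l(C4^l\eta)\le2^{d+1}\dim V$ for all $l\ge2$.
\end{lemma}

\begin{proof}
Fix $A\in\mathcal D_l$ and $u=R_vf$ with $f=0$ on $A^*$. Write $w=1_{A^*}u$, $\cL=\cL_v$ and $s_0=\rho/(32\sqrt\Lambda)$. For $|s|\le s_0$, the function $y_s=\cos(s\sqrt\cL)(\chi_Au)$ is supported in $A^*$ by (F2). We claim that $y_s=u$ on $A$. For $\varphi\in L^2(A\cap\Omega)$, the function
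\[
\psi=\cL^{-1}\big(I-\cos(s\sqrt\cL)\big)\varphi=\int_0^s(s-r)\cos(r\sqrt\cL)\varphi\,dr
\]
belongs to the domain of $\cL$. By (F2) it is supported in the interior of $\{\chi_A=1\}$. The claim follows from
\[
\ip{\chi_Au-y_s}\varphi=\ip{\chi_Au}{\cL\psi}=a_v(\chi_Au,\psi)=a_v(u,\psi)=\ip f\psi=0 .
\]

Take $\beta\in C_c^\infty(-1,1)$ with integral $1$, and put $F(\lambda)=\int\beta(s)\cos(s\lambda)\,ds$. Then
\[
z=F(s_0\sqrt\cL)(\chi_Au)=\int\beta(s)\,y_{s_0s}\,ds
\]
is supported in $A^*$ and equals $u$ on $A$. Since $\lambda^2F(\lambda)$ is bounded, $z$ lies in the domain of $\cL$ and $\norm{\cL z}\le C\rho^{-2}\norm w$. As $z=R_v\cL z$, both $z$ and $mz$ are within $C4^l\eta\norm w$ of $V$.

Let $P$ be the orthogonal projection onto $V$, and consider $P_A=1_{A^*}P1_{A^*}$ on $L^2(A^*)$. We have $0\le P_A\le I$. Let $V_A$ be the span of its eigenvectors with eigenvalue at least $1/2$. Each point lies in at most $2^d$ of the cubes $A^*$, so
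\[
\sum_{A\in\mathcal D_l}\dim V_A\le2\sum_{A\in\mathcal D_l}\operatorname{tr}P_A\le2^{d+1}\dim V .
\]
For every $y\in L^2(A^*)$,
\[
\dist(y,V_A)^2\le2\ip{(I-P_A)y}y=2\dist(y,V)^2 .
\]
We apply this to $y=z$ and $y=mz$ and restrict to $A$. The resulting bounds extend to all $w\in\mathcal H_A(v)$ by continuity.
\end{proof}

The second lemma is a dual form of the recovery of low-rank matrices from rank-one measurements, due to Cai and Zhang \cite{cz}. For completeness we prove it by Mendelson's small-ball method \cite{mendelson}.

\begin{lemma}\label{lem:rankone}
Let $0<\delta\le1$. There are at most $C(n_1+n_2)\delta^{-2}$ rank-one matrices in $\R^{n_1\times n_2}$ whose span is within $\delta\norm T_{\HS}$ of $T$ in operator norm, for every $T\in\R^{n_1\times n_2}$.
\end{lemma}

\begin{proof}
Let $\norm\cdot_1$ be the nuclear norm and $\mathcal Z=\{Z:\norm Z_{\HS}=1,\ \norm Z_1\le1/\delta\}$. Take independent standard Gaussian vectors $x_i\in\R^{n_1}$ and $y_i\in\R^{n_2}$ for $i\le n$, where $n\ge n_1+n_2$. For $Z\in\mathcal Z$, the variable $x_i^TZy_i$ has second moment $1$ and fourth moment at most $9$. By the Paley--Zygmund inequality, $\xi_i(Z)=\min(|x_i^TZy_i|,1)$ has mean at least $1/32$. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{lt} give
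\[
\E\sup_{Z\in\mathcal Z}\sum_{i\le n}\big(\E\xi_i(Z)-\xi_i(Z)\big)\le C\delta^{-1}\,\E\Big\|\sum_{i\le n}x_iy_i^T\Big\| .
\]
Write the last sum as $\mathsf X\mathsf Y^T$, and let $\Pi$ project onto the range of $\mathsf Y^T$. Its norm is at most $\norm{\mathsf X\Pi}\norm{\mathsf Y}$. A standard Gaussian $a\times b$ matrix has expected norm at most $\sqrt a+\sqrt b$. Conditioning on $\mathsf Y$, we get
\[
\E\norm{\mathsf X\mathsf Y^T}\le(\sqrt{n_1}+\sqrt{n_2})(\sqrt n+\sqrt{n_2})\le3\sqrt{n(n_1+n_2)} .
\]
So for $n=\lceil C'(n_1+n_2)\delta^{-2}\rceil$ with $C'$ large, some realization has $\sum_i\xi_i(Z)>0$ on all of $\mathcal Z$. Let $W$ be the span of the $x_iy_i^T$. Every $Z\perp W$ then satisfies $\norm Z_{\HS}\le\delta\norm Z_1$. By duality,
\[
\dist(T,W)=\max\{\operatorname{tr}(T^TZ):Z\perp W,\ \norm Z_1\le1\}\le\delta\norm T_{\HS}.\qedhere
\]
\end{proof}

We now bound $p_K$ by an expression that is \emph{linear} in the local dimensions. The proof uses the block partition of hierarchical matrices \cite{bh} and a hyperbolic truncation, as in \cite{fp}. Applying a random finite-dimensional estimate on each dyadic block goes back to Kashin \cite{kashin}. Put
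\[
\kappa=\frac{2d}{d+2},\qquad\text{so that }\kappa\le\frac d2 .
\]

\begin{proposition}\label{prop:count}
Assume \eqref{eq:H}. Let $J_l\ge0$, $l\ge2$, be integers, of which finitely many are nonzero. Then
\begin{equation}\label{eq:count}
p_K\Big(C\sum_{l\ge2}l\,4^{-l}2^{-J_l}\Big)\le C\sum_{l\ge2}\ \sum_{1\le r<J_l}r^5\,2^{\kappa r}\,\Sigma_l(2^{r-J_l}).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: partition.} Call two cubes of the same level adjacent if their closures meet. Let $\mathcal P_l$ be the set of non-adjacent pairs $(A,B)$ in $\mathcal D_l$ whose parents are adjacent. The sets $A\times B$, over all levels, partition $D\times D$ up to a null set. The part not covered by the levels up to $l$ lies in $\{|x-y|\le C2^{-l}\}$. So (F1) and Schur's test show that
\[
R_vm=\sum_{l\ge2}\sum_{(A,B)\in\mathcal P_l}1_AR_vm1_B
\]
in operator norm. At each level there are at most $6^d$ blocks in any row or column. A sum of such blocks has norm at most $6^d$ times the largest block norm.

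Fix $(A,B)\in\mathcal P_l$, and write $J=J_l$ and $T=1_AR_vm1_B$. It suffices to approximate $T$ to within $Cl4^{-l}2^{-J}$ from the span of at most
\begin{equation}\label{eq:block}
C\sum_{1\le i<J}(J-i)^52^{\kappa(J-i)}\big(n_A(2^{-i})+n_B(2^{-i})\big)
\end{equation}
rank-one operators that do not depend on $v$.

\emph{Step 2: decomposition of a block.} The cubes $A^*$ and $B^*$ are at distance at least $\rho/2$. By (F1), the operator $S=1_{A^*}R_v1_{B^*}$ satisfies
\[
\norm S_{\HS}\le C\rho^d\Gamma(\rho/2)\le\sigma:=Cl4^{-l}.
\]
The range of $S$ lies in $\mathcal H_A(v)$, and that of $S^*$ lies in $\mathcal H_B(v)$. If $\Pi_A$ and $\Pi_B$ are the orthogonal projections onto these spaces, then
\[
T=(1_A\Pi_A)\,S\,(1_Bm\Pi_B)^* .
\]
Let $V_0=\{0\}$, and let $V_i\subset L^2(A)$ be the sum of spaces realizing $n_A(2^{-1}),\dots,n_A(2^{-i})$. Let $Q_i$ be the orthogonal projection onto $V_i\ominus V_{i-1}$. It does not depend on $v$, its rank $a_i$ is at most $n_A(2^{-i})$, and $\norm{Q_i1_A\Pi_A}\le2^{1-i}$. Define $Q_j'$ on $L^2(B)$ in the same way. Its rank $b_j$ is at most $n_B(2^{-j})$, and $\norm{Q_j'1_Bm\Pi_B}\le2^{1-j}$. The sums $\sum_iQ_i1_A\Pi_A$ and $\sum_jQ_j'1_Bm\Pi_B$ converge in norm to $1_A\Pi_A$ and $1_Bm\Pi_B$. Hence
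\[
T=\sum_{i,j\ge1}Q_iTQ_j',\qquad\norm{Q_iTQ_j'}_{\HS}\le4\sigma2^{-i-j}.
\]

\emph{Step 3: the error.} By orthogonality, any operators $Z_{ij}$ satisfy
\[
\Big\|\sum_{i+j=s}Q_iZ_{ij}Q_j'\Big\|=\max_{i+j=s}\norm{Q_iZ_{ij}Q_j'} .
\]
Discarding the terms with $i+j>J$ therefore costs at most $4\sigma2^{-J}$. Now let $i+j=J-\nu$ with $\nu\ge0$. Among operators from the range of $Q_j'$ to the range of $Q_i$, we take either a full basis of $a_ib_j$ rank-one operators or the system of Lemma \ref{lem:rankone} with $\delta=2^{-\nu}(\nu+1)^{-2}$, whichever is smaller. This approximates $Q_iTQ_j'$ to within $4\sigma2^{-J}(\nu+1)^{-2}$. Using the displayed identity for each $\nu$ and summing, we get a total error of at most $C\sigma2^{-J}$.

\emph{Step 4: the count.} By \eqref{eq:H}, $a_i\le C2^{id}$ and $b_j\le C2^{jd}$. The number of operators used for $(i,j)$ is thus at most
\[
\min\big\{a_ib_j,\ C(\nu+1)^44^\nu(a_i+b_j)\big\}\le C(\nu+1)^4\Big(a_i\min\{2^{jd},4^\nu\}+b_j\min\{2^{id},4^\nu\}\Big).
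\]
A minimum does not exceed a weighted mean, so
\[
\min\{jd,2\nu\}\le\tfrac2{d+2}\,jd+\tfrac d{d+2}\,2\nu=\kappa(j+\nu)=\kappa(J-i).
\]
For fixed $i$ there are $J-i$ values of $j$, and $\nu+1\le J-i$. The terms containing $a_i$ therefore add up to at most $C(J-i)^52^{\kappa(J-i)}a_i$. The terms containing $b_j$ are symmetric, and \eqref{eq:block} follows.
\end{proof}

We can now prove the main theorem, in which $m=1$.

\begin{theorem}[approximation with the optimal exponent]\label{thm:main}
Let $K\subset X$ be any nonempty family. Assume that $N_K(\epsilon)\le M\epsilon^{-\gamma}$ for $0<\epsilon\le1$. Then
\[
N_K(\epsilon)\le p_K(\epsilon)\le CM\epsilon^{-\gamma}\log^{2\gamma+7}(1/\epsilon),\qquad0<\epsilon\le\tfrac12,
\]
where $C$ depends only on $d$, $\Lambda$ and $\gamma$. Consequently, for every nonempty $K\subset X$,
\[
\limsup_{\epsilon\to0}\frac{\log p_K(\epsilon)}{\log(1/\epsilon)}=\limsup_{\epsilon\to0}\frac{\log N_K(\epsilon)}{\log(1/\epsilon)}\in\Big[\frac d2,d\Big].
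\]
\end{theorem}

\begin{proof}
Piecewise constant approximation gives $N_K(\epsilon)\le C\epsilon^{-d}$. The domain of a fixed $v\in K$ contains a cube, so by the min-max principle the $n$-th eigenvalue of $R_v$ is at least $c_vn^{-2/d}$. Hence $N_K(\epsilon)\ge c_v'\epsilon^{-d/2}$ for small $\epsilon$. In particular $\gamma\ge d/2\ge\kappa$.

Apply Proposition \ref{prop:count} with $J_l=\max(0,J-2l)$, where $J\ge1$ is an integer. The error is at most $CJ^22^{-J}$. For $1\le r<J_l$, Lemma \ref{lem:loc} gives
\[
\Sigma_l(2^{r-J_l})=\Sigma_l(4^l2^{r-J})\le CN_K(c2^{r-J})\le CM2^{\gamma(J-r)}.
\]
Only $l,r\le J$ occur, and $\kappa\le\gamma$. So the right side of \eqref{eq:count} is at most $CMJ^72^{\gamma J}$. We take the least $J$ for which the error bound is at most $\epsilon$. Then $2^J\le C\epsilon^{-1}\log^2(1/\epsilon)$, which proves the upper bound. The remaining assertions follow from \eqref{eq:trivial}.
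\end{proof}

The logarithmic loss disappears when the local dimensions obey one bound at all scales.

\begin{proposition}\label{prop:nolog}
Let $m=1$, $\gamma>d/2$ and $\beta\in\{0,1\}$. Assume that $n_A(2^{-i})\le C2^{\gamma i}i^{-\beta}$ for all $A$ and $i\ge1$. Then $p_K(\epsilon)\le C\epsilon^{-\gamma}\log^{-\beta}(1/\epsilon)$ for $0<\epsilon\le1/2$.
\end{proposition}

\begin{proof}
Fix $\tau\in(d/\gamma,2)$ and take $J_l=\max(0,\lfloor J-\tau l\rfloor)$. The error in \eqref{eq:count} is at most $C2^{-J}\sum_ll2^{(\tau-2)l}\le C2^{-J}$. If $i=J_l-r\ge1$, then $i\le J-\tau l-r$ and $J\le i(2+r+2l)$. The right side of \eqref{eq:count} is therefore at most
\[
C2^{\gamma J}J^{-\beta}\sum_{l\ge2}\sum_{r\ge1}2^{(d-\gamma\tau)l}\,2^{(\kappa-\gamma)r}\,r^5(2+r+2l)\le C2^{\gamma J}J^{-\beta}.\qedhere
\]
\end{proof}

\subsection{Method}\label{sec:method}

It remains to encode an arbitrary task. Cell averages of $1_\Omega$ do not suffice, since a slit of measure zero can change the solution. We record instead the response of small patches. The construction and its decay estimate adapt the localized orthogonal decomposition of M\aa lqvist and Peterseim \cite{mp}; see \cite{kmp} for its use with neural networks.

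Divide $D$ into cubic cells $T_i$ of side $h\le1/2$, with $1/h$ an integer. Put $e_i=h^{-d/2}1_{T_i}$, and let $E$ be the orthogonal projection onto the span of the $e_i$. Define
\[
B_v(z,\varphi)=a_v(z,\varphi)+h^{-2}\ip{Ez}{E\varphi}.
\]
Let $\omega_i$ be the open cube of side $(2\ell+1)h$ concentric with $T_i$, where $\ell=\lceil C_1\log(1/h)\rceil$ and $C_1=C_1(d,\Lambda)$ is large. Let $w_i\in H^1_0(\Omega\cap\omega_i)$ solve
\begin{equation}\label{eq:patch}
B_v(w_i,\varphi)=h^{-2}\ip{e_i}\varphi\qquad\text{for all }\varphi\in H_0^1(\Omega\cap\omega_i).
\end{equation}
The encoders are
\[
\phi^1_h(v)=\big(\ip{w_i}{e_j}\big)_{i,j:\,T_j\subset\overline{\omega_i}},\qquad\phi^2_h(f)=\big(\ip f{e_i}\big)_i .
\]
Each entry of $\phi_h^1$ depends only on $\Omega$ and $k$ in one patch of side $O(h\log(1/h))$.

\begin{theorem}\label{thm:local}
Let $K\subset X$ be nonempty and $0<\epsilon\le1/2$. For a suitable $h\asymp\epsilon$, the two encoders have dimensions $q_1\le C\epsilon^{-d}\log^d(1/\epsilon)$ and $q_2\le C\epsilon^{-d}$. Moreover, there are continuous $g_j^1$, linear $g_j^2$ and $u_j\in L^2(D)$ such that
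\[
\Big\|R_vf-\sum_{j=1}^{p_K(\epsilon)}g_j^1(\phi_h^1(v))\,g_j^2(\phi_h^2(f))\,u_j\Big\|\le3\epsilon\norm f\qquad\text{for all }v\in K,\ f\in L^2(D).
\]
\end{theorem}

\begin{proof}
The form $B_v$ is a sum of forms $B_T$ over the cells. By Poincar\'e's inequality,
\[
B_T(z,z)\asymp\norm{\nabla z}^2_{L^2(T)}+h^{-2}\norm z_{L^2(T)}^2 .
\]
Let $z_i$ solve \eqref{eq:patch} with $\Omega$ in place of $\Omega\cap\omega_i$. Testing with the solutions gives $B_v(z_i,z_i)\le h^{-2}$ and $\norm{Ew_i}\le1$. In particular $\phi_h^1$ is bounded.

Let layer $s$ consist of the cells whose centres are at $\ell^\infty$-distance $sh$ from the centre of $T_i$. Let $I_s$ be the sum of $B_T(z_i,z_i)$ over the layers $s,s+1,\dots$. For $s\ge1$, take a Lipschitz cutoff $0\le\zeta_s\le1$ that is $0$ on the layers below $s$ and $1$ on the layers above $s$, with $|\nabla\zeta_s|\le1/h$. Then $B_v(z_i,\zeta_sz_i)=0$ and $B_T(\zeta_sz_i,\zeta_sz_i)\le CB_T(z_i,z_i)$. It follows that $I_{s+1}\le C(I_s-I_{s+1})$, so $I_s\le Ch^{-2}e^{-cs}$.

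The function $w_i$ is the Galerkin approximation of $z_i$, and $(1-\zeta_\ell)z_i\in H_0^1(\Omega\cap\omega_i)$. Hence
\[
\norm{E(z_i-w_i)}^2\le h^2B_v(\zeta_\ell z_i,\zeta_\ell z_i)\le Ce^{-c\ell}.
\]
Define $M_v$ on the range of $E$ by $M_ve_i=Ez_i$. For $C_1$ large, $M_v$ is within $h^3$ in Hilbert--Schmidt norm of the matrix $(\ip{w_i}{e_j})_{j,i}$. All nonzero entries of this matrix are listed in $\phi_h^1(v)$.

The equation for $z_i$ reads $z_i=h^{-2}R_v(e_i-Ez_i)$. On the range of $E$ this gives
\[
(I-M_v)^{-1}=I+h^{-2}ER_vE ,
\]
an operator of norm at most $Ch^{-2}$. By the resolvent identity, $\norm{E(R_v-R_{v'})E}\le Ch^{-2}\norm{M_v-M_{v'}}$. Since $\norm{(I-E)R_v}=\norm{R_v(I-E)}\le Ch$, we conclude that
\[
\norm{R_v-R_{v'}}\le Ch+Ch^{-2}|\phi_h^1(v)-\phi_h^1(v')|\qquad\text{for all }v,v'\in X .
\]
So for $h\le c\epsilon$ the encoder $\phi^1_h$ resolves $v\mapsto R_v$ to accuracy $\epsilon$. Apply Theorem \ref{thm:encode} with $n=1$ and with $Y$ the space of bounded operators. It gives continuous $g_j^1$ such that $f\mapsto\sum_jg_j^1(\phi_h^1(v))\ip f{y_j}u_j$ is within $2\epsilon$ of $R_v$. Replacing $f$ by $Ef$ adds at most $Ch\le\epsilon$ to the error bound, and $\ip{Ef}{y_j}$ is a linear function of $\phi_h^2(f)$.
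\end{proof}

By the classical universal approximation theorem, $g_j^1$ and $u_j$ may be replaced by neural networks with arbitrarily small additional error. This does not change $p$, $q_1$ or $q_2$.

\section{Sharp orders for concrete families}\label{sec:examples}

\begin{theorem}[exact orders]\label{thm:exact}
As $\epsilon\to0$, both $N_K(\epsilon)$ and $p_K(\epsilon)$ are bounded above and below by constant multiples of the following quantities.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Family $K$&$d=2$&$d\ge3$\\ \hline
(a) all open sets, all coefficients&$\epsilon^{-2}$&$\epsilon^{-d}$\\ \hline
(b) all open sets, $k=I$&$\epsilon^{-2}/\log(1/\epsilon)$&$\epsilon^{-d}$\\ \hline
(c) star-shaped regions, $k=I$&$\epsilon^{-4/3}$&$\epsilon^{-2d/3}$\\ \hline
\end{tabular}
\end{center}
In (c), a number $r_0\in(0,1/8]$ is fixed. The family consists of the open sets $\Omega\subset D$ that are star-shaped with respect to every point of some ball of radius $r_0$.
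\end{theorem}

The proof occupies the next two subsections. We first describe the common steps.

For the upper bounds we check the hypothesis of Proposition \ref{prop:nolog}. Let $k=I$, let $u=R_\Omega f$ with $f=0$ on $A^*$, and put $w=1_{A^*}u$ and $z=\chi_Au$. The product rule and \eqref{eq:cacc} give
\begin{equation}\label{eq:cut}
z=R_\Omega g=R_{\Omega\cap A^*}g,\quad g=-2\nabla\chi_A\cdot\nabla u-u\Delta\chi_A,\qquad\rho^2\norm g+\rho\norm{\nabla z}\le C\norm w .
\end{equation}
We rescale $A^*$ to $D$, identify $D$ with the torus, and denote Fourier coefficients by $\hat z(\xi)$, $\xi\in\mathbb Z^d$. Since $z=w$ on $A$, a bound $\sum_{|\xi|>\lambda}|\hat z(\xi)|^2\le t^2\norm w^2$ for the rescaled functions, with $\lambda\ge1$, implies $n_A(t)\le C\lambda^d$.

For the lower bounds we use an averaging argument that goes back to Ismagilov \cite{ismagilov}. Let $u$ be a random function that is always within $\epsilon$ of a space $V$. Suppose that $\E\ip u\psi^2\ge\sigma^2\norm\psi^2$ for all $\psi$ in a finite-dimensional space $W$. Summing over an orthonormal basis of $W\cap V^\perp$ gives
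\begin{equation}\label{eq:lower}
\dim V\ge\dim W-\epsilon^2/\sigma^2 .
\end{equation}

\subsection{Arbitrary regions}

The upper bound $C\epsilon^{-d}$ follows from \eqref{eq:H} and Proposition \ref{prop:nolog}. In the plane the Laplacian gains a logarithm.

\begin{lemma}\label{lem:plane}
Let $d=2$, let $\Omega\subset D$ be open and let $z=R_\Omega g$. Then
\[
\sum_{|\xi|>\lambda}|\hat z(\xi)|^2\le\frac{C\norm g^2}{\lambda^2\log\lambda}\qquad\text{for }\lambda\ge2 .
\]
\end{lemma}

\begin{proof}
By linearity we may assume $g\ge0$ and $\norm g=1$. Then $z\ge0$. For smooth periodic $\varphi\ge0$, test the equation with $\varphi\min(z/\delta,1)\in H_0^1(\Omega)$, drop the nonnegative term containing $|\nabla z|^2$, and let $\delta\to0$. This gives $\int\nabla z\cdot\nabla\varphi\le\int g\varphi$. So $\mu=g+\Delta z$ is a nonnegative measure on the torus, of mass $\int g\le1$.

Let $H_t$ be the heat kernel of the torus. For $0<t\le s\le1$ we have $H_s\ge(t/s)H_t$, by periodizing the same inequality for planar Gaussians. Also $\norm{H_s}\le Cs^{-1/2}$. Therefore, pointwise,
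\[
t\log(1/t)\,H_t*\mu\le\int_t^1H_s*\mu\,ds=\int_t^1H_s*g\,ds+H_1*z-H_t*z\le C .
\]
Integrating against $\mu$ with $t=\lambda^{-2}$, we obtain
\[
\sum_{|\xi|\le2\lambda}|\hat\mu(\xi)|^2\le C\sum_\xi e^{-4\pi^2t|\xi|^2}|\hat\mu(\xi)|^2=C\int H_t*\mu\,d\mu\le\frac{C\lambda^2}{\log\lambda}.
\]
Since $4\pi^2|\xi|^2\hat z=\hat g-\hat\mu$, the claimed bound holds for the sum over $\lambda<|\xi|\le2\lambda$. We add these bounds over dyadic annuli.
\end{proof}

Apply the lemma to the rescaled form of \eqref{eq:cut}, with $\lambda$ a large multiple of $2^i/\sqrt i$. It gives $n_A(2^{-i})\le C4^i/i$. Proposition \ref{prop:nolog} now yields the upper bound in (b) for $d=2$.

For the lower bounds, let $Q=[1/4,3/4]^d$. Fix $\eta\in C_c^\infty(D)$ equal to $1$ on $[1/8,7/8]^d$, and $\varphi\in C_c^\infty((-1/2,1/2)^d)$ equal to $1$ on $B(0,1/4)$. Let $h$ be a small power of $2$. For a cell $\nu$ of side $h$ and centre $c_\nu$, put $\varphi_\nu(x)=\varphi((x-c_\nu)/h)$.

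\begin{proof}[Proof of the lower bound in (b)]
We use randomly placed holes of size about $h$ and total capacity of order one, which is the critical capacity of \cite{cm}. Divide $Q$ into $n\asymp\Gamma(h)$ cubic blocks of side $H$, a power of $2$. Then $H/h\to\infty$ as $h\to0$. In each block, divide the concentric cube of side $H/2$ into $n_1$ cells of side $h$. Thus $nn_1\asymp h^{-d}$. Choose one cell in each block, uniformly and independently, and let $x_1,\dots,x_n$ be the centres. For a small constant $\theta>0$, put
\[
U(x)=\frac\theta n\sum_{i=1}^n\Gamma(|x-x_i|),\qquad\Omega=\{x\in D:U(x)<1\},\qquad u=\eta\,(1-U)_+ .
\]

Let $x\in D$ be at distance at least $h/8$ from all $x_i$. The $x_i$ are $H/2$-separated, so at most one is closer to $x$ than $H/4$. It contributes at most $\theta\Gamma(h/8)/n\le C\theta$ to $U(x)$. Comparing each other term with the average over its block, we see that together they contribute at most $C\theta\int_D\Gamma(|x-y|)\,dy\le C\theta$. We fix $\theta$ so small that all such $x$ lie in $\Omega$.

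The set $\Omega$ is open, and $u$ is Lipschitz and vanishes outside $\Omega$. So $u\in H_0^1(\Omega)$. Since $U$ is harmonic in $\Omega$,
\[
u=R_\Omega f,\qquad f=2\nabla\eta\cdot\nabla U-(1-U)\Delta\eta .
\]
Here $\norm f\le C$, because the derivatives of $\eta$ are supported at distance at least $1/8$ from $Q$.

The functions $\psi_\nu=\Delta\varphi_\nu$ have disjoint supports, and $\norm{\psi_\nu}^2\asymp h^{d-4}$. Their supports stay at distance at least $h/4$ from all cell centres, so $u=1-U$ there. As $-\Delta\Gamma(|\cdot|)=c_d\delta_0$, we get $\ip u{\psi_\nu}=c_d\theta/n$ if the cell $\nu$ was chosen, and $\ip u{\psi_\nu}=0$ otherwise.

Let $W$ consist of the sums $\psi=\sum\alpha_\nu\psi_\nu$ whose coefficients add up to zero in each block. Then $\dim W=n(n_1-1)\asymp h^{-d}$. The blocks make independent contributions of mean zero to $\ip u\psi$, so
\[
\E\ip u\psi^2=\frac{c_d^2\theta^2}{n^2n_1}\sum_\nu\alpha_\nu^2\asymp\frac{h^4}{\Gamma(h)}\norm\psi^2 .
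\]
Now \eqref{eq:lower} gives $N_K(\epsilon)\ge ch^{-d}-C\epsilon^2h^{-4}\Gamma(h)$. It remains to take $h$ comparable to a large multiple of $\epsilon$ if $d\ge3$, and of $\epsilon\sqrt{\log(1/\epsilon)}$ if $d=2$.
\end{proof}

All functions in $W$ are supported in $\Omega$ for every choice of the holes. This lower bound therefore persists if the error is measured only on $\Omega$.

\begin{proof}[Proof of the lower bound in (a)]
Take $\Omega=D$ and divide $Q$ into cells of side $h$. Let $\mathbf e$ be a unit vector, and put $u_0(x)=\eta(x)\,\mathbf e\cdot x$ and $u=u_0+\theta h\sum_\nu\pm\varphi_\nu$, with independent uniform signs. On $Q$ the field $\mathbf g=\nabla u$ is within $C\theta$ of $\mathbf e$. Define
\[
k=I-\frac{\mathbf g\mathbf g^T}{|\mathbf g|^2}+\frac{\mathbf e\mathbf e^T}{\mathbf e\cdot\mathbf g}\ \text{ on }Q,\qquad k=I\ \text{ elsewhere}.
\]
For small $\theta$, the pair $v=(D,k)$ is a task. Since $k\nabla u=\nabla u_0$, we have $u=R_v(-\Delta u_0)$. On the span $W$ of the $\varphi_\nu$ we have $\E\ip u\psi^2\ge ch^{d+2}\norm\psi^2$. So \eqref{eq:lower} gives $N_K(\epsilon)\ge h^{-d}(c-C\epsilon^2h^{-2})$, and we take $h$ comparable to a large multiple of $\epsilon$.
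\end{proof}

\subsection{Star-shaped regions}

\begin{proof}[Proof of (c)]
We first show that $z=R_\Omega g$ satisfies
\begin{equation}\label{eq:savare}
\norm{\nabla(z(\cdot+\mathbf h)-z)}^2\le C|\mathbf h|\,\norm g\,\norm{\nabla z}\qquad\text{for all }\mathbf h\in\R^d .
\end{equation}
Estimates of this type on Lipschitz domains are due to Savar\'e \cite{savare}. For star-shaped regions there is a short proof.

Let $y$ lie in the ball of radius $r_0$, and let $1\le t\le2$. The function $z_y(x)=z(tx-(t-1)y)$ belongs to $H_0^1(\Omega)$. It satisfies $\norm{\nabla z_y}\le\norm{\nabla z}$, and differentiating in $t$ gives $\norm{z-z_y}\le C(t-1)\norm{\nabla z}$. Hence
\[
\norm{\nabla(z-z_y)}^2\le2\ip{\nabla z}{\nabla(z-z_y)}=2\ip g{z-z_y}\le C(t-1)\norm g\norm{\nabla z}.
\]
For $0<|\mathbf h|\le r_0/2$, let $y$ be the centre of the ball, $y'=y-r_0\mathbf h/(2|\mathbf h|)$ and $t=1+2|\mathbf h|/r_0$. The left side of \eqref{eq:savare} equals $t^{d-2}\norm{\nabla(z_{y'}-z_y)}^2$, so \eqref{eq:savare} follows from the triangle inequality. For larger $\mathbf h$ it follows from $\norm{\nabla z}\le C\norm g$.

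For the function $z$ in \eqref{eq:cut}, the right side of \eqref{eq:savare} is at most $C|\mathbf h|\rho^{-3}\norm w^2$. After rescaling $A^*$ to $D$, the bound becomes $C|\mathbf h|\norm w^2$. For $|\mathbf h|\le1/12$ it also holds on the torus, because the shifted support stays in $\overline D$. Take shifts of length $1/(12\lambda)$ along the $d$ axes, with $\lambda\ge1$. Parseval's identity gives
\[
\sum_{\lambda<|\xi|\le2\lambda}|\hat z(\xi)|^2\le C\lambda^{-3}\norm w^2 .
\]
Summing over dyadic annuli, we get $n_A(t)\le Ct^{-2d/3}$. Since $2d/3>d/2$, Proposition \ref{prop:nolog} gives the upper bound.

For the lower bound, balls suffice. Take $f=1$ and $\Omega=B(y,r)$ with $y\in Q$ and $r\in[1/8,1/4]$. The solution is $u=(r^2-|x-y|^2)_+/(2d)$. Let $V$ realize $N_K(\epsilon)$, and let $V'$ be the sum of its translates on the torus by $\{0,1/2\}^d$. Then $V'$ is within $\epsilon$ of the periodized $u$ for every centre $y$ on the torus.

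Choose $y$ uniformly on the torus and, independently, $r$ uniformly in $[1/8,1/4]$. In terms of the Bessel function,
\[
|\hat u(\xi)|=\frac1{2d\pi}\,(r/|\xi|)^{d/2+1}\,\big|\mathsf J_{d/2+1}(2\pi r|\xi|)\big| .
\]
The expansion $\mathsf J_\alpha(s)=\sqrt{2/(\pi s)}\cos(s-\frac{\alpha\pi}2-\frac\pi4)+O(s^{-3/2})$ shows that $\E|\hat u(\xi)|^2\ge c|\xi|^{-d-3}$ for large $|\xi|$. Averaging over $y$ gives $\E\ip u\psi^2=\sum_\xi\E|\hat u(\xi)|^2|\hat\psi(\xi)|^2$. Let $W$ be the space of real trigonometric polynomials with frequencies $\lambda<|\xi|\le2\lambda$. By \eqref{eq:lower},
\[
2^dN_K(\epsilon)\ge\dim V'\ge\lambda^d(c-C\epsilon^2\lambda^3).
\]
We take $\lambda$ to be a small multiple of $\epsilon^{-2/3}$. This completes the proof of Theorem \ref{thm:exact}.
\end{proof}

\subsection{Polar regions}\label{sec:polar}

We finally return to the operator of \cite{xjt}. Let $d=2$ and $L\ge1$. Let $\mathcal B_L$ be the set of $2\pi$-periodic $L$-Lipschitz functions $b$ with $L^{-1}\le b\le L$. With $e_\theta=(\cos\theta,\sin\theta)$ and $\mathbb B$ the open unit disc, put
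\[
\Phi_b(re_\theta)=rb(\theta)e_\theta,\qquad\Omega_b=\Phi_b(\mathbb B).
\]
Up to translations, every compact set of polar regions in the sense of \cite{xjt} is contained in such a class, and $\Phi_b$ is the mapping denoted there by $\alpha_\Omega^{-1}$. Let $R_b$ be the solution operator of the Poisson equation on $\Omega_b$, acting on $L^2(\R^2)$. The operator to be learned is
\[
\hat\cG_bf=\big(R_b(f\circ\Phi_b^{-1})\big)\circ\Phi_b,\qquad f\in L^2(\mathbb B).
\]
We encode $b$ by the radii $\phi_q(b)=(b(2\pi i/q))_{i=1}^q$, as in the experiments of \cite{xjt}.

\begin{theorem}\label{thm:polar}
For $0<\epsilon\le1/2$ there are $q\le C\epsilon^{-1}$, $p\le C\epsilon^{-1}\log^{11}(1/\epsilon)$, $g_j\in C(\R^q)$ and $y_j,u_j\in L^2(\mathbb B)$ such that
\[
\Big\|\hat\cG_bf-\sum_{j=1}^pg_j(\phi_q(b))\ip f{y_j}u_j\Big\|\le\epsilon\norm f\qquad\text{for all }b\in\mathcal B_L,\ f\in L^2(\mathbb B).
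\]
For small $\epsilon$, every model \eqref{eq:mionet} with this accuracy has $p\ge c\epsilon^{-1}$. The constants depend only on $L$.
\end{theorem}

\begin{proof}
The lower bound holds already for $b=1$, by the eigenvalue estimate in the proof of Theorem \ref{thm:main}.

\emph{Step 1: reduction to weighted tasks.} The mappings $\Phi_b$ are uniformly bi-Lipschitz, with Jacobian $b(\theta)^2$. Hence $\hat\cG_bf=R_{(\mathbb B,k_b)}(b^2f)$, where $k_b=b^2(D\Phi_b)^{-1}(D\Phi_b)^{-T}$ is uniformly elliptic. After a similarity taking $\mathbb B$ into $D$, this is a constant multiple of $R_v(mf)$ with $m=b^2/L^2$.

We check \eqref{eq:H}. By \eqref{eq:cacc}, $1_Aw$ is within $t\norm w/2$ of a function that is constant on the cells of a grid formed by $O(1/t)$ lines. The weight $m$ is uniformly within $t/2$ of a function bounded by $1$ that is constant on each of $O(1/t)$ fixed sectors. All these lines cut $A$ into $O(t^{-2})$ pieces. The functions constant on the pieces approximate both $1_Aw$ and $1_Amw$ to within $t\norm w$.

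\emph{Step 2: a global space.} Let $\norm f\le1$ and $u=R_b(f\circ\Phi_b^{-1})$. The interior $H^2$ estimate, summed over Whitney squares, gives $\norm{\dist(\cdot,\partial\Omega_b)\nabla^2u}_{L^2(\Omega_b)}\le C$. Moreover, $\dist(\Phi_b(re_\theta),\partial\Omega_b)\asymp1-r$. Let $y(r,\theta)$ be either $u(rb(\theta)e_\theta)$ or $b(\theta)^2u(rb(\theta)e_\theta)$. Then $y(1,\cdot)=0$, and the chain rule gives
\[
\norm{\partial_ry}+\norm{\partial_\theta y}+\norm{(1-r)\partial_r\partial_\theta y}\le C\qquad\text{in }L^2(r\,dr\,d\theta).
\]
Only one derivative of $b$ occurs here.

Let $0<s\le1/2$ and write $y=\sum_ny_n(r)e^{in\theta}$. Discarding the annulus $r>1-s$ and the modes $|n|>1/s$ costs at most $Cs$. For each remaining $n$, put
\[
\delta_n=s(1+|n|)\le2,\qquad r_j=1-(1+\delta_n)^{-j},\quad j\ge0 .
\]
Then $r_{j+1}-r_j=\delta_n(1-r_{j+1})$, and $O(\delta_n^{-1}\log(1/s))$ of the intervals $[r_j,r_{j+1}]$ cover $[0,1-s]$. Since the weight $r$ is increasing, the Cauchy--Schwarz inequality gives
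\[
\int_{r_j}^{r_{j+1}}|y_n(r)-y_n(r_{j+1})|^2\,r\,dr\le\delta_n^2\int_{r_j}^{r_{j+1}}(1-r)^2|y_n'(r)|^2\,r\,dr .
\]
The sum of the right sides over $j$ and $n$ is at most $Cs^2$. So $y$ is within $Cs$ of a space that does not depend on $b$ or $f$, of dimension at most
\[
C\log(1/s)\sum_{|n|\le1/s}\delta_n^{-1}\le Cs^{-1}\log^2(1/s).
\]

\emph{Step 3: the number of terms.} As $b^{-2}\le L^2$, this space satisfies the hypothesis of Lemma \ref{lem:loc} with $\eta=Cs$. Take $J_l=\max(0,J-2l)$. Then $\Sigma_l(2^{r-J_l})\le CJ^22^{J-r}$ for $1\le r<J_l$. Since $\kappa=1$, Proposition \ref{prop:count} gives error $CJ^22^{-J}$ with at most $CJ^92^J$ terms. Accuracy $\epsilon/2$ is thus reached with $C\epsilon^{-1}\log^{11}(1/\epsilon)$ terms.

\emph{Step 4: the encoder.} We show that
\begin{equation}\label{eq:lip}
\norm{\hat\cG_b-\hat\cG_{\tilde b}}\le C\delta,\qquad\delta=\norm{b-\tilde b}_\infty ;
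\end{equation}
compare the domain perturbation estimates of \cite{ss}. We may assume $\delta\le1/L$. Put $t=1+L\delta$. Then $\Omega_{b/t}\subset\Omega_{\tilde b}\subset\Omega_{tb}$, so Dirichlet's principle gives $R_{b/t}\le R_{\tilde b}\le R_{tb}$ as quadratic forms. With the unitary dilation $U_\lambda u=\lambda^{-1}u(\cdot/\lambda)$, we have $R_{\lambda b}=\lambda^2U_\lambda R_bU_\lambda^*$. The $H^1$ bound on solutions gives $\norm{(U_\lambda-I)R_b}\le C|\lambda-1|$ for $\lambda\in[1/2,2]$. Hence $R_{tb}$ and $R_{b/t}$ are within $C\delta$ of $R_b$, and so is $R_{\tilde b}$.

Let $S_bu=(u\circ\Phi_b)|_{\mathbb B}$. These operators are uniformly bounded, and $\hat\cG_b=S_bR_bS_b^*b^2$. Differentiating along the segment from $b$ to $\tilde b$, which stays in $\mathcal B_L$, gives $\norm{(S_b-S_{\tilde b})u}\le C\delta\norm{\nabla u}$. Each term of
\[
S_bR_bS_b^*-S_{\tilde b}R_{\tilde b}S_{\tilde b}^*=(S_b-S_{\tilde b})R_bS_b^*+S_{\tilde b}R_b(S_b-S_{\tilde b})^*+S_{\tilde b}(R_b-R_{\tilde b})S_{\tilde b}^*
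\]
therefore has norm at most $C\delta$. Together with $\norm{b^2-\tilde b^2}_\infty\le2L\delta$, this proves \eqref{eq:lip}.

Finally, $\delta\le2\pi L/q+|\phi_q(b)-\phi_q(\tilde b)|$. So for $q=\lceil C/\epsilon\rceil$ the radii resolve $b\mapsto\hat\cG_b$ to accuracy $\epsilon/2$, and Theorem \ref{thm:encode} completes the proof.
\end{proof}

Theorem \ref{thm:polar} also gives polynomial bounds in the uniform norm used in \cite{xjt}. By the De Giorgi--Nash estimate up to the boundary \cite[Theorems 8.16 and 8.29]{gt}, the zero extension of $\hat\cG_bf$ has $C^\alpha$ norm at most $C\norm f$, for some $\alpha=\alpha(L)>0$. Mollifying the $u_j$ at scale $s$ gives a uniform error of at most $C(s^\alpha+\epsilon/s)\norm f$. For $s=\epsilon^{1/(1+\alpha)}$ this is $C\epsilon^{\alpha/(1+\alpha)}\norm f$, with the same $p$ and $q$.

The theorem also measures the benefit of deformation. With extension by zero, discs of varying centre and radius already require $c\epsilon^{-4/3}$ terms. After deformation, the whole class $\mathcal B_L$ requires only $\epsilon^{-1}$ terms, up to logarithms.

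\section{Conclusions}\label{sec:conclusions}

MIONet approximates elliptic solution operators uniformly over all open subsets of a cube and all uniformly elliptic symmetric coefficients. For every subfamily, the growth exponent of the number of terms is that of the dimension of the best trunk space. For three natural families we found this number up to constants, and for deformed polar regions up to logarithms.

Our bounds concern $p$, $q_1$ and $q_2$, the quantities that appear in the theorem of \cite{xjt}. Unlike \cite{hs}, we do not bound the sizes of the networks that realize the individual factors. The domain and the coefficient share one branch. We do not claim optimality for the encoder dimensions, for the rate in the uniform norm, or for the powers of the logarithm in Theorems \ref{thm:main} and \ref{thm:polar}. It remains open whether some logarithmic factor is necessary in Theorem \ref{thm:main}.

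\appendix
\section{Nonzero boundary data}\label{app:g}

Let $k=I$, and prescribe $u-g\in H^1_0(\Omega)$ for some $g\in H^2(D)$. Extended by $g$ outside $\Omega$, the solution is
\[
u=g+R_\Omega(f+\Delta g).
\]
The orthogonal projection onto piecewise affine functions on a grid of side comparable to $\sqrt\epsilon$ has rank $O(\epsilon^{-d/2})$, and approximates $g$ to within $\epsilon\norm g_{H^2}$. These terms need no dependence on $\Omega$. Hence $p_K(\epsilon)+C\epsilon^{-d/2}$ terms, with one branch linear in the pair $(f,g)$, give an error of at most $C\epsilon(\norm f+\norm g_{H^2})$. The lower bounds hold already for $g=0$. The orders in Theorem \ref{thm:exact}(b) and (c) are therefore unchanged when the boundary data also vary.

\end{document}
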